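\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\hc}{\hat c}

\begin{document}
\title{Two-sample Behrens--Fisher problems for high-dimensional data:
how close to exact can an $F$-type test be?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $F$-type test for the high-dimensional Behrens--Fisher problem is carried out with an approximate critical value. We ask how small its size error can be made, uniformly over the covariance matrices of two normal samples of total size $n$. The critical value may be any function of the within-sample residuals, randomized or not, that is at least one. When the dimension $p$ exceeds $n$, every such critical value has a size error of at least $\exp(-Cn\log n)$. For levels up to $5\%$ and comparable sample sizes, an error of $\exp(-cn)$ is attainable in every dimension, so the exponent is determined up to a logarithmic factor. The univariate problem behaves differently. For $p=1$, equal sample sizes and levels up to $5\%$, the smallest error is $\exp\{-\Theta(n^2)\}$. This gives the exact order of the exponent in Linnik's impossibility phenomenon, and it shows that high dimensionality changes that order.
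\end{abstract}

\noindent{\bf KEY WORDS}: High-dimensional Behrens--Fisher problem; $F$-type test; minimax size error; similar test; Linnik phenomenon.

\section{Introduction}

In gene expression studies the measurements on a subject far outnumber the subjects, and little is known about the group covariance matrices. The COVID-19 data analysed by Zhu et al.\ (2022), for example, have $20{,}460$ measurements on each of $86$ subjects. A test for such data should have a size close to the nominal level whatever the covariance matrices are. This paper asks how close that can be.

Consider two independent samples
\[
y_{i1},\ldots,y_{in_i}\ \text{i.i.d.}\ \mathcal N_p(\mu_i,\Sigma_i),\qquad n_i\ge2,\quad i=1,2,
\]
with unknown positive definite $\Sigma_1,\Sigma_2$, and the hypothesis $\mathrm H_0:\mu_1=\mu_2$. Let $n=n_1+n_2$, and let $\bar y_i$ and $\hat\Sigma_i$ be the sample means and covariance matrices. Building on Dempster (1958), Zhu et al.\ (2022) introduced the $F$-type statistic
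\[
F=\frac TS,\qquad T=\frac{n_1n_2}{n}\|\bar y_1-\bar y_2\|^2,\qquad
S=\frac{n_2}{n}\tr(\hat\Sigma_1)+\frac{n_1}{n}\tr(\hat\Sigma_2).
\]
They compare it with a quantile of an $F$-distribution whose degrees of freedom are estimated from $\hat\Sigma_1$ and $\hat\Sigma_2$. Their aim is size control, and in their simulations the test improves on two competitors, including that of Chen and Qin (2010). Its empirical size for normal data nevertheless reaches $6.98\%$ at the $5\%$ level.

Several refinements and error bounds are available. Wang and Xu (2022) calibrate the Chen--Qin statistic by an approximate randomization. Wang (2026a) matches three cumulants in a weighted $F$-type ratio and bounds the resulting error. Bailly et al.\ (2026) bound the error of Satterthwaite's approximation. Wang (2026b) obtains exact tests by ranking a quadratic form among its values on the residual contrasts of Scheff\'e (1943) and Bennett (1951). These works concern particular procedures. Finite-sample results such as those of Qiu and Zhang (2018) and Taraldsen (2026) prove that certain tests are conservative, which controls the size from one side only.

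For $p=1$ the question is classical. Welch (1947) sought a critical value, depending on the sample variances, that makes the test exact, and gave an asymptotic series for it. Linnik (1968) continued the size function to complex variances. He showed that Welch's problem has no sufficiently regular solution, and that an exact test cannot always accept when the statistic is small; see also Pfanzagl (1974). Scheff\'e's test is exact, but it can reject when $F$ is arbitrarily close to zero. Linnik's results do not say how large the unavoidable error is. We know of no lower bound for it in any dimension.

We study the smallest uniform size error among critical values that depend only on the residuals and are at least a given $\kappa\in(0,1]$. The main case is $\kappa=1$. Since $n(T-S)/(n_1n_2)$ is the unbiased estimator of $\|\mu_1-\mu_2\|^2$ used by Chen and Qin (2010), this case only forbids rejection when the estimated squared distance is not positive. For fixed $\kappa$, equal sample sizes and a fixed level $\alpha\le0.05$, we prove that the smallest error is
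\[
\text{between } e^{-Cn\log n}\text{ and }e^{-cn}\quad\text{if }p>n,
\qquad\qquad e^{-\Theta(n^2)}\quad\text{if }p=1 .
\]
The lower bounds hold for all sample sizes and all levels. The high-dimensional bound is therefore not a consequence of the univariate obstruction. It comes from a second, algebraic obstruction that appears when there are more variables than observations.

Section~\ref{main} states the main results, and Section~\ref{concl} contains concluding remarks. All proofs are in the Appendix.

\section{Main Results}\label{main}

\subsection{The minimax size error}

Put $\nu_i=n_i-1$, $\nu=\min(\nu_1,\nu_2)$ and $m=n-2$, and let
\[
A=\frac{n_2}{n}\Sigma_1,\qquad B=\frac{n_1}{n}\Sigma_2,\qquad\Omega=A+B .
\]
Let $X=(n_1n_2/n)^{1/2}(\bar y_1-\bar y_2)$. Taking orthonormal contrasts within each sample and rescaling turns the residuals into a $\nu_1\times p$ matrix $R_1$ and a $\nu_2\times p$ matrix $R_2$. Their rows $R_{1j}\sim\mathcal N_p(0,A)$ and $R_{2j}\sim\mathcal N_p(0,B)$ are independent of each other and of $X$. Under $\mathrm H_0$ we have $X\sim\mathcal N_p(0,\Omega)$. With Frobenius norms,
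\[
T=\|X\|^2,\qquad S=\|R_1\|^2/\nu_1+\|R_2\|^2/\nu_2 .
\]
Write $R$ for the $m\times p$ matrix obtained by stacking $R_1$ on $R_2$.

A \emph{critical value} is a measurable function $\hc=\hc(R,\xi)\in[0,\infty]$, where $\xi$ is an independent uniform variable. This covers estimated degrees of freedom, the matching of any number of cumulants, and resampling of the residuals. No smoothness or invariance is assumed. The \emph{size error} of a test is the supremum of $|\Pr(\text{reject})-\alpha|$ over $\mathrm H_0$. For $0<\kappa\le1$ define
\[
\err_{n,p}(\kappa)=\inf_{\hc\ge\kappa}\ \sup_{\Sigma_1,\Sigma_2>0}
\big|\Pr\nolimits_{\mathrm H_0}(F>\hc)-\alpha\big| .
\]
The notation suppresses $n_1$, $n_2$ and $\alpha$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

\subsection{High-dimensional data}

\begin{theorem}\label{T1}
Let $p>n$, $0<\alpha<1$ and $0<\kappa\le1$. Then
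\[
\err_{n,p}(\kappa)\ge\alpha^6\Big(\frac{\kappa}{Cn}\Big)^{10n}.
\]
The same bound holds for the size error of every test, randomized or not, that is a function of $(T,R)$ and never rejects when $F\le\kappa$.
\end{theorem}

The proof constructs a signed combination of null distributions and their derivatives in the covariance parameters. This combination has total mass one, yet puts almost no mass on $\{F>\kappa\}$. The construction uses $m+1$ coordinates to produce the determinant of an $m\times m$ matrix in the Laplace transform of $(T,RR^\top)$. Two further coordinates nearly cancel that determinant. This is where $p>n$ is needed.

For an upper bound, let $T_j=\|R_{1j}+R_{2j}\|^2$ for $j=1,\ldots,\nu$. Let $T_{[k]}$ be the $k$th largest of these, with $T_{[0]}=\infty$. Choose $k$ at random from the integers adjacent to $\alpha(\nu+1)$ so that $\E k=\alpha(\nu+1)$. The rule $T>T_{[k]}$ is the known exact rank test on Scheff\'e's contrasts (Wang, 2026b). We bound the effect of truncating its critical value.

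\begin{theorem}\label{T2}
Let $p\ge1$, $0<\alpha\le0.05$ and $0<\kappa\le1$. The critical value $\hc=\max(\kappa,T_{[k]}/S)$ satisfies, for all $\Sigma_1$ and $\Sigma_2$,
\[
\alpha-C(\kappa/e)^{c\nu}\le\Pr\nolimits_{\mathrm H_0}(F>\hc)\le\alpha .
\]
\end{theorem}

\begin{remark}
Suppose that $p>n$, that $\alpha\le0.05$ is fixed, and that $n_1/n$ stays away from $0$ and $1$. For fixed $\kappa$, Theorems~\ref{T1} and~\ref{T2} determine $\log\{1/\err_{n,p}(\kappa)\}$ up to a factor of order $\log n$. If $\kappa\le n^{-a}$ for a fixed $a>0$, they give its exact order, $n\log(1/\kappa)$.
\end{remark}

\begin{remark}
The lower bound needs both the floor $\kappa$ and unequal covariance matrices. Without the floor, $T_{[k]}/S$ is an exact critical value. If $\Sigma_1=\Sigma_2$ is known, all $m$ residual contrasts can be rescaled to have the null law of $X$. Their largest squared norm is at least $S$. Dividing it by $S$ gives a critical value that is at least one and is exact at level $1/(n-1)$.
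\end{remark}

\subsection{Univariate data and the effect of dimension}

The next theorem quantifies the obstruction found by Linnik (1968). Part (a) rests on his idea of analytic continuation.

\begin{theorem}\label{T3}
(a) Let $p\ge1$, $0<\alpha<1$ and $0<\kappa\le1$. Every translation invariant test that never rejects when $F\le\kappa$ has size error at least $\exp(-C_\alpha n^2/\kappa)$, where $C_\alpha$ depends only on $\alpha$. In particular,
\[
\err_{n,p}(\kappa)\ge\exp(-C_\alpha n^2/\kappa).
\]
(b) Let $p=1$, $n_1=n_2$ and $0<\alpha\le0.05$. For $n\ge n_0(\alpha)$ there is a finite, scale invariant, randomized critical value $\hc\ge1$ with size error at most $\exp(-cn^2)$.
\end{theorem}

Part (a) also covers critical values that depend on the whole vector $X$, such as permutation quantiles, provided that they respect the floor. The three theorems together give the following separation.

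\begin{corollary}
Fix $0<\alpha\le0.05$ and $0<\kappa\le1$, and let $n_1=n_2\to\infty$. Then
\[
\frac{\log\log\{1/\err_{n,p}(\kappa)\}}{\log n}\longrightarrow
\begin{cases}2,&p=1,\\ 1,&\text{uniformly over }p>n.\end{cases}
\]
\end{corollary}

\begin{remark}\label{derand}
Randomization is not essential for the upper bounds. The critical values in Theorems~\ref{T2} and~\ref{T3}(b) can be replaced by nonrandomized functions of $(\hat\Sigma_1,\hat\Sigma_2)$, with an arbitrarily small increase in the size error. The Appendix gives the argument.
\end{remark}

\section{Concluding Remarks}\label{concl}

For normal data, comparable sample sizes and levels up to $5\%$, the size error of the $F$-type test can be made exponentially small in $n$, uniformly in the dimension and the covariance matrices. When $p>n$, no residual-based critical value that is bounded below by a positive constant improves the exponent by more than a logarithmic factor. For $p=1$ and equal sample sizes the exponent is of order $n^2$.

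The lower bounds carry over to any model that contains the normal distributions, including the factor model of Zhu et al.\ (2022). The upper bounds use normality. We have not removed the factor $\log n$ between Theorems~\ref{T1} and~\ref{T2} for fixed $\kappa$. The order of the exponent also remains open for $1<p\le n$, and for $p=1$ with unequal sample sizes.

\appendix
\section*{APPENDIX: Technical proofs}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

All probabilities are computed under $\mathrm H_0$.

\begin{proof}[Proof of Theorem~\ref{T1}]
Let $\phi(T,R)\in[0,1]$ vanish on $\{T\le\kappa S\}$ and have size error $\varepsilon$. Averaging $\phi(T,RO)$ over orthogonal matrices $O$ does not increase $\varepsilon$. We may therefore assume that $\phi=\phi(T,G)$, where $G=RR^\top$. Write $D(a,b)=\diag(aI_{\nu_1},bI_{\nu_2})$ and $D_0=D(\nu_1,\nu_2)$, so that $S=S(G)=\tr(D_0^{-1}G)$.

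We use only diagonal $A$ and $B$. A coordinate has \emph{type} $(a,b)$ if these are its entries in $A$ and $B$. Different coordinates make independent additive contributions to $(T,G)$. The \emph{transform} of a measure on the pairs $(t,G)$ is the integral of $\exp[-\{\tau t+\tr(\theta G)\}/2]$, for $\tau>0$ and positive definite $\theta$. A coordinate of type $(a,b)$ has transform $Q(a,b)^{-1/2}$, where
\[
Q(a,b)=\{1+\tau(a+b)\}\det\{I_m+\theta D(a,b)\}.
\]

\emph{Step 1: producing $\det\theta$.} For $0\le j\le m+1$, let $P^\pm_{j,h}$ be the law of $(T,G)$ generated by the following $p-2$ coordinates:
\begin{itemize}
\item $j$ coordinates of type $(1+h,1\pm h)$;
\item $m+1-j$ coordinates of type $(1,1)$;
\item $p-m-3\ge0$ coordinates of type $(1/p,1/p)$.
\end{itemize}
Its transform is $Lf_\pm(h)^j$, where $L$ is the transform at $h=0$ and
\[
f_\pm(h)=\{Q(1,1)/Q(1+h,1\pm h)\}^{1/2}.
\]
Adding two coordinates of type $(1,1)$ at $h=0$ gives a null law $P_0$ in dimension $p$, with transform $L_0=L/Q(1,1)$.

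Define numbers $e_j$ by $\sum_{k=0}^{m+1}(k+1)(1-f)^k=\sum_je_jf^j$. Then $\sum_j|e_j|\le C^m$. Since $f_\pm(0)=1$, we have $\sum_je_jf_\pm(h)^j=f_\pm(h)^{-2}+O(h^{m+2})$. Hence $\sum_je_jP^\pm_{j,h}$ has transform
\[
L_0\,Q(1+h,1\pm h)+O(h^{m+2}).
\]
Write $[h^k]$ for the $k$th Taylor coefficient at zero. The leading coefficients of the two polynomials are
\[
[h^m]Q(1+h,1-h)=(-1)^{\nu_2}(1+2\tau)\det\theta,\qquad
[h^{m+1}]Q(1+h,1+h)=2\tau\det\theta .
\]
For real $z$, it follows that the signed measure
\[
N_z=(-1)^{\nu_2}[h^m]\sum_je_jP^-_{j,h}+\Big(\frac z2-1\Big)[h^{m+1}]\sum_je_jP^+_{j,h}
\]
has transform $L_0(1+z\tau)\det\theta$.

\emph{Step 2: two estimates.} Let $h$ be complex with $|h|\le1/n$. The normal density with variance $\sigma^2(1\pm h)$ has modulus at most $e^{|h|^2}$ times a real normal density with variance at most $3\sigma^2/2$. At most $n^2$ scalar variables depend on $h$. Thus $|P^\pm_{j,h}|$ is at most $e$ times a law under which $T$ is a weighted sum of independent $\chi^2_1$ variables, with weights at most $3$ and total weight at most $6m$. Under that law $\E e^{T/12}\le e^m$, and so $\E T^{2m}\le(Cm)^{2m}$. Cauchy's formula gives
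\begin{equation}\label{mom}
\int t^{2m}\,d|N_0|\le(Cn^3)^m .
\end{equation}

Let $J$ be the law generated by two more coordinates, of any positive type. The function $h\mapsto\int\phi\,d(P^\pm_{j,h}*J)-\alpha$ is analytic and bounded by $e+1$ on $|h|\le1/n$. For real $h$ the convolution is a null law in dimension $p$, so the function is bounded by $\varepsilon$ there. In each half disc, the diameter has harmonic measure at least $1/2$ from points with $|h|\le1/(3n)$. By the two-constants theorem (Ransford, 1995), the function is at most $2\sqrt\varepsilon$ in modulus at those points. Cauchy's formula now gives, for $z\ge0$,
\begin{equation}\label{der}
\Big|\int\phi\,d(N_z*J)\Big|\le(2+z)(Cn)^{m+1}\sqrt\varepsilon .
\end{equation}

\emph{Step 3: cancelling $\det\theta$.} For $u>0$, let $J_u$ be generated by two coordinates of type $(\nu_1/u,\nu_2/u)$, and put
\[
M_u=\det(D_0/u)\,N_{m/u}*J_u .
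\]
The factor $1+m\tau/u$ cancels, and $M_u$ has transform $L_0\det\theta/\det(\theta+uD_0^{-1})$.

Let $\Pi$ be the image of the measure $(2\pi)^{-m}dv_1dv_2$ on $\mathbb R^m\times\mathbb R^m$ under $H=v_1v_1^\top+v_2v_2^\top$. This is a Riesz measure in the sense of G\aa rding (1947). Direct integration gives
\[
\int e^{-\tr(\theta H)/2}d\Pi=\frac1{\det\theta},\qquad
\Pi\{S(H)\le x\}=\det(D_0)\frac{(x/2)^m}{m!}\le\Big(\frac{ex}2\Big)^m .
\]
Let $\Pi$ act by convolution on the variable $G$ only. Uniqueness of Laplace transforms shows that $P_0=N_0*\Pi$ and $M_u=N_0*(e^{-uS/2}\Pi)$. Consequently
\[
M:=P_0+\sum_{k=1}^m(-1)^k\binom mkM_{ku}=N_0*\{(1-e^{-uS/2})^m\Pi\}.
\]
For positive semidefinite $G$, $\phi(t,G+H)\ne0$ requires $S(H)<t/\kappa$. By (\ref{mom}),
\[
\Big|\int\phi\,dM\Big|\le\int\Big(\frac{ut}{2\kappa}\Big)^m\Big(\frac{et}{2\kappa}\Big)^md|N_0|
\le\Big(\frac{C_1un^3}{\kappa^2}\Big)^m
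\]
for an absolute constant $C_1\ge1$. Choose $u=(\alpha/2)^{1/m}\kappa^2/(C_1n^3)$, so that the last expression equals $\alpha/2$. We have $\int\phi\,dP_0\ge\alpha-\varepsilon$ and $\det(D_0)\le m^m$. Applying (\ref{der}) to each $M_{ku}$ gives
\[
\alpha/2\le\varepsilon+(Cn^2/u)^{m+1}\sqrt\varepsilon .
\]
Hence $\sqrt\varepsilon\ge\alpha^3\{\kappa^2/(Cn^5)\}^{m+1}$, which implies the theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
The variables $T,T_1,\ldots,T_\nu$ are i.i.d.\ and continuous, so $\Pr(T>T_{[k]})=\alpha$. It suffices to bound $\Pr(T_{[k]}<\kappa S)$.

Let $\sigma^2=2\tr(\Omega^2)$ and $Z=(T-\tr\Omega)/\sigma$. Since $Z$ is a standardized weighted sum of independent $\chi_1^2$ variables, its characteristic function has modulus at most $(1+2t^2)^{-1/4}$. Therefore
\[
\E Z_+=\tfrac12\E|Z|\ge\frac1\pi\int_0^\infty\frac{1-(1+2t^2)^{-1/4}}{t^2}\,dt
=\sqrt{\frac2\pi}\,\frac{\Gamma(3/4)}{\Gamma(1/4)}>0.269 .
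\]
Also $\E Z_+\le0.02+\Pr(Z>0.02)^{1/2}$, so $\Pr(Z>0.02)>0.06$. Since $k-1\le0.05(\nu+1)$, Hoeffding's inequality gives
\[
\Pr(T_{[k]}\le\tr\Omega+0.02\sigma)\le Ce^{-c\nu}.
\]

For $a_i\ge0$ and independent $\chi^2_1$ variables $\zeta_i$, Lemma 1 of Laurent and Massart (2000) states that
\[
\Pr\Big\{\sum_i a_i(\zeta_i-1)\ge2\|a\|_2\sqrt x+2\|a\|_\infty x\Big\}\le e^{-x}.
\]
The weights of $S$ satisfy $\|a\|_2^2\le\tr(\Omega^2)/\nu$ and $\|a\|_\infty\le\|\Omega\|_{\rm op}/\nu$. Thus
\begin{equation}\label{LM}
\Pr\{S\ge\tr\Omega+\sqrt2\,\sigma(\sqrt x+x)\}\le e^{-\nu x}.
\end{equation}
Taking $x$ to be a small constant gives $\Pr(T_{[k]}<S)\le Ce^{-c\nu}$. This proves the theorem when $\kappa$ exceeds any given absolute constant.

For small $\kappa$, take $x=\kappa^{-1/2}$ in (\ref{LM}). Then $\kappa S\le5\sqrt\kappa\tr\Omega$, except with probability $e^{-\nu/\sqrt\kappa}$. Moreover,
\[
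\Pr(T\le y\tr\Omega)\le e\,\E e^{-T/(y\tr\Omega)}\le e(1+2/y)^{-1/2}\le2\sqrt y .
\]
The event $T_{[k]}<5\sqrt\kappa\tr\Omega$ forces at least $\nu/2$ of the $T_j$ below that value. Its probability is at most $2^\nu(5\kappa^{1/4})^{\nu/2}$, which is at most $\kappa^{\nu/16}$ for sufficiently small $\kappa$.
\end{proof}

\noindent\emph{Notation for $p=1$.} For scale invariant tests we may take $A=(1+w)/2$ and $B=(1-w)/2$, with $-1<w<1$. Write $P_w$ and $\E_w$ accordingly, and let $\lambda=(m+1)/2$. Put
\[
W=2(\|R_1\|^2+\|R_2\|^2),\qquad
(\rho,\rho_1,\rho_2)=\frac{(T,2\|R_1\|^2,2\|R_2\|^2)}{T+W},\qquad s=\rho_1-\rho_2 .
\]
Under $P_0$ this triple is Dirichlet$(1/2,\nu_1/2,\nu_2/2)$. Define $x,y>0$ by $x-y=s$ and $xy=\rho$. Then $(1+x)(1-y)=2\rho_1$ and $(1-x)(1+y)=2\rho_2$, so $x,y<1$. Integrating out the radius of $(X,\sqrt2R)$ shows that its direction has likelihood ratio
\begin{equation}\label{LR}
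\frac{dP_w}{dP_0}=g(w)(1-sw-\rho w^2)^{-\lambda}=g(w)(1-xw)^{-\lambda}(1+yw)^{-\lambda},
\end{equation}
where $g(w)=(1+w)^{n_2/2}(1-w)^{n_1/2}$.

\begin{proof}[Proof of Theorem~\ref{T3}(a)]
Let $\phi(X,R)$ vanish on $\{F\le\kappa\}$ and have size error at most $\varepsilon\in(0,1)$.

We first reduce to $p=1$. Make $A$ and $B$ diagonal, give coordinates $2,\ldots,p$ the type $(\eta,\eta)$, and average $\phi$ over those coordinates. A weak-$*$ limit point in $L^\infty$ as $\eta\to0$ is a univariate test. It vanishes almost everywhere on $\{F\le\kappa\}$ and has size error at most $\varepsilon$.

We next use the Hunt--Stein averaging argument. For unit vectors $\omega\in\mathbb R^{m+1}$ set $\phi_N(\omega)=(2N)^{-1}\int_{-N}^N\phi(e^r\omega)\,dr$. At the direction of a vector $\zeta$, this differs from $(2N)^{-1}\int_{-N}^N\phi(e^r\zeta)\,dr$ by at most $|\log\|\zeta\||/N$. A weak-$*$ limit point is therefore a scale invariant test with the same two properties. We call it $\phi$ again.

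By (\ref{LR}), its size is
\[
\beta(w)=g(w)\E_0\{\phi\,(1-xw)^{-\lambda}(1+yw)^{-\lambda}\}.
\]
This function extends analytically to the complex plane cut along the real rays $|w|\ge1$.

The inequality $F>\kappa$ implies $\rho>\delta:=\kappa/(2n)$. Under $P_0$ the density of $\rho$ is at most $(m/2\pi)^{1/2}\rho^{-1/2}$, so $\E_0(\phi\rho^{-\lambda})\le\delta^{-m/2}$. For $\operatorname{Im}w>0$ we have $|(1-xw)(1+yw)|\ge\rho(\operatorname{Im}w)^2$. Hence
\[
|\beta(w)|\le(1+|w|)^{m/2+1}\delta^{-m/2}(\operatorname{Im}w)^{-(m+1)} .
\]
Let $\ell=32/(\alpha\delta)$. Consider the disc with centre $i\ell$ and radius $r=(\ell^2+1/4)^{1/2}$, which meets the real axis in $[-1/2,1/2]$. On its part above the axis $1+|w|\le4\ell$, so
\[
|\beta(w)|\le4(\alpha/8)^{m/2}(\ell/\operatorname{Im}w)^{m+1}\le(\alpha/2)(\ell/\operatorname{Im}w)^{m+1}.
\]
In particular $|\beta(i\ell)-\alpha|\ge\alpha/2$, and $|\beta(w)-\alpha|\le2(2r/\operatorname{Im}w)^{m+1}$ on that part.

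Define a function on the disc to be $\max\{\log|\beta-\alpha|,\log\varepsilon\}$ above the real axis and $\log\varepsilon$ elsewhere. It is subharmonic, because $|\beta-\alpha|\le\varepsilon$ on the chord. The arc below the axis is at least a fraction $1/(2\pi r)$ of the circle. The nonnegative function $\log(2r/|\operatorname{Im}w|)$ has mean $\log4$ over the circle, since $\int_0^\pi\log|\cos\vartheta-\cos\vartheta_0|\,d\vartheta=-\pi\log2$ for real $\vartheta_0$. The sub-mean-value inequality gives
\[
\log(\alpha/2)\le\frac{\log\varepsilon}{2\pi r}+\log2+(m+1)\log4 .
\]
Since $r\le128n/(\alpha\kappa)$, the result follows.
\end{proof}

From now on $p=1$ and $n_1=n_2$, so $\lambda=\nu+1/2$, and $\nu$ is large. We write $\lesssim$ for an inequality that holds up to a factor $e^{C\sqrt n}$. Put
\[
\delta=4/\nu,\qquad x_0=40\delta,\qquad K=\lfloor\nu^2/800\rfloor,
\]
\[
\Gamma=\{(s,\rho):\ \delta\le\rho\le1,\ (1-\rho)^2-s^2\ge1/2\}.
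\]
The set $\Gamma$ is convex and contains a fixed disc. Note that $(1-\rho)^2-s^2=(1-x^2)(1-y^2)$.

Expand $(1-sw-\rho w^2)^{-\lambda}=\sum_kU_kw^k$. Each $U_k$ is a polynomial of degree at most $k$ in $(s,\rho)$, and it is homogeneous of degree $k$ in $(x,y)$. For even $k$ it is symmetric in $(x,y)$, and for odd $k$ it is antisymmetric. Differentiating the generating function shows that each $U_k$ solves the Euler--Poisson--Darboux equation
\begin{equation}\label{EPD}
(x+y)U_{xy}+\lambda(U_x+U_y)=0 .
\end{equation}
We shall use Markov's inequality for convex bodies (Wilhelmsen, 1974). On a convex body of width $b$, a polynomial $U$ of degree at most $K$ satisfies $\sup|\nabla U|\le4K^2b^{-1}\sup|U|$.

\begin{lemma}\label{L1}
Let $U$ be a linear combination of the $U_k$ with even $k\le K$, and suppose that $|U|\le1$ on $\Gamma$. If $0\le x,y\le0.69$ and $xy\le\delta$, then
\[
|U(x,y)|\lesssim1+\{10\max(x,y,x_0)\}^{-\lambda}.
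\]
\end{lemma}

\begin{proof}
Markov's inequality gives $|U_x|+|U_y|\le CK^2$ on $\Gamma$.

\emph{Step 1: a maximum principle.} Let $\mathcal T=\{x\ge x_0,\ y\ge x_0,\ xy\le\delta\}$. On its curved side $xy=\delta$ we have $x,y\le1/40$, so that side lies in $\Gamma$. Put $P_1=(xy)^\lambda xU_x$ and $P_2=(xy)^\lambda yU_y$. By (\ref{EPD}),
\[
\partial_yP_1=\frac{\lambda x}{y(x+y)}(P_1-P_2),\qquad
\partial_xP_2=\frac{\lambda y}{x(x+y)}(P_2-P_1).
\]
Integrate the first equation from $y$ up to $\delta/x$. This expresses $P_1(x,y)$ as a convex combination of $P_1(x,\delta/x)$, with positive weight, and of values of $P_2$ in $\mathcal T$. The same holds with the roles exchanged. Hence the maximum of $\max(|P_1|,|P_2|)$ over $\mathcal T$ is attained on the curved side, and it is at most $CK^2\delta^\lambda$.

\emph{Step 2: the diagonal.} The function $h(t)=U(t,t)$ is an even polynomial of degree at most $K$, with $|h|\le1$ on $[\sqrt\delta,1/2]$. Step 1 gives
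\[
|h(t)|+|h'(t)|\lesssim(\delta/t^2)^\lambda\le(40t)^{-\lambda},\qquad x_0\le t\le\sqrt\delta .
\]
Thus $|h|\lesssim(40x_0)^{-\lambda}$ on $[x_0,1/2]$. Apply Chebyshev's extremal inequality in the variable $t^2$. It extends this bound to $[0,x_0]$ at the cost of the factor
\[
\{(1+2x_0)/(1-2x_0)\}^{K/2}\le e^{3Kx_0}\le2^\lambda .
\]
Markov's inequality then bounds $h'$ there as well. Altogether,
\begin{equation}\label{diag}
|h(t)|+|h'(t)|\lesssim\{20\max(t,x_0)\}^{-\lambda},\qquad0\le t\le\sqrt\delta .
\end{equation}

\emph{Step 3: an energy estimate.} By symmetry assume $0\le y\le x$ and $x>0$. Let $y_1=\min(x,\sqrt\delta)$, so that $y\le y_1$. Equation (\ref{EPD}) shows that the form $(x+y)^{2\lambda}(U_x^2\,dx+U_y^2\,dy)$ is closed. Integrate it from $(0,0)$ to $(x,y_1)$ along the two polygonal paths through $(x,0)$ and through $(y_1,y_1)$. On the diagonal $U_x=U_y=h'/2$. Dropping a nonnegative term gives
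\[
x^{2\lambda}\int_0^{y_1}U_y(x,t)^2dt\le\frac12\int_0^{y_1}(2t)^{2\lambda}h'(t)^2dt
+\int_{y_1}^x(t+y_1)^{2\lambda}U_x(t,y_1)^2dt .
\]
The last integral is present only if $x>\sqrt\delta$, and its path then lies in $\Gamma$. By (\ref{diag}) and the Cauchy--Schwarz inequality,
\[
|U(x,y)-U(x,y_1)|\lesssim\{10\max(x,x_0)\}^{-\lambda}+(1+\sqrt\delta/x)^\lambda1\{x>\sqrt\delta\}.
\]
The last term is at most $e^{C\sqrt n}$ if $x\ge1/40$, and at most $2^\lambda\le(10x)^{-\lambda}$ otherwise. Finally, $|U(x,y_1)|\le1$ if $x>\sqrt\delta$, and $U(x,y_1)=h(x)$ if $x\le\sqrt\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T3}(b)]
We truncate a mixture of Scheff\'e tests, and then correct the first $K$ Taylor coefficients of its size function.

\emph{Step 1: the preliminary test.} Define
\[
V=\|R_1+R_2\|^2,\qquad Z=\frac{\langle R_1+R_2,R_1-R_2\rangle}{\sqrt V},\qquad
Y=\|R_1-R_2\|^2-Z^2 .
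\]
Then $W=V+Y+Z^2$, $S=W/(2\nu)$ and $F=2\nu\rho/(1-\rho)$. The ratio $u=s/(1-\rho)=2\sqrt V Z/W$ depends only on $R$. Under $P_w$, the variables $T\sim\chi^2_1$, $V\sim\chi^2_\nu$ and $Y\sim(1-w^2)\chi^2_{\nu-1}$ are independent. Under $P_0$, $Z$ is standard normal and independent of them.

Let $\gamma$ be an independent random variable. With probability $1/n$ it is uniform on $[3.75/\nu,1]$. Otherwise it equals a constant $\gamma_1\ge3.75/\nu$, chosen so that $\Pr(T>\gamma V)=\alpha$. This choice is possible for large $n$ because $\Pr(\chi^2_1>3.75)>0.05$. Put
\[
\hc_0=\max(S,\ \gamma V,\ Y/6-V)/S\ge1 .
\]
Then $P_w(F>\hc_0)=\alpha-P_w(E_1\cup E_2)$, with the disjoint events
\[
E_1=\{T>\gamma V,\ T+V\le Y/6\},\qquad
E_2=\{T>\gamma V,\ T+V>Y/6,\ F\le1\}.
\]

The function $\phi_0(s,\rho)=\Pr(F>\hc_0\mid s,\rho)$ does not depend on $w$. At fixed $u$, viewed as a function of $F$, it is the left-continuous conditional distribution function of $\hc_0$. Given $u$, we have $\langle R_1,R_2\rangle\ge0$ with probability $1/2$. In that case $V\ge W/2\ge Y$, and $\hc_0=\max(1,2\nu\gamma V/W)$. So the conditional law of $\hc_0$ has a component with density at least $1/(4n\nu)$ on $[7.5,\nu]$. On $\Gamma$ we have $8\le F\le\nu$, and $dF/d\rho\ge2\nu$. Hence, at fixed $u$, $\phi_0$ increases in $\rho$ at rate at least $1/(2n)$ on $\Gamma$.

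Let $\Psi$ be the set of functions $\psi(s,\rho)$ that vanish outside $\Gamma$ and have Lipschitz constant at most $1/(4n)$. For $\psi\in\Psi$, the sum $\phi_0+\psi$ is still a distribution function in $F$ at each $u$, and it vanishes for $F\le1$. It therefore defines a finite, scale invariant, randomized critical value $\hc\ge1$.

\emph{Step 2: the removed part is small.} Put $\mathcal B(U)=\E_0(U1_{E_1\cup E_2})$. We claim that, for every $U$ in the span of $U_0,\ldots,U_K$,
\begin{equation}\label{claim}
|\mathcal B(U)|\lesssim0.7^\nu\sup_\Gamma|U| .
\end{equation}
Exchanging the samples shows that $\mathcal B(U_k)=0$ for odd $k$. Since $\Gamma$ is symmetric in $s$, we may assume that $U$ is as in Lemma~\ref{L1}.

For $E_1$, the independence of $T/V$ and $(T+V,Y)$ gives
\[
P_w(E_1)=\alpha P_0\{(T+V)/(1-w^2)\le Y/6\}.
\]
Let $\rho'=(T+V)/(T+W)$. Multiplying $T+V$ by $1/(1-w^2)$ changes the $P_0$ law of the direction of $(T+V,Y,Z^2)$ by the likelihood ratio $g(w)(1-\rho'w^2)^{-\lambda}$. Comparing Taylor coefficients with (\ref{LR}) gives
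\[
\E_0(U1_{E_1})=\alpha\E_0\big[U(\sqrt{\rho'},\sqrt{\rho'})\,1\{T+V\le Y/6\}\big],
\]
where $U$ on the right is written in the variables $(x,y)$. On the event in this expectation $\rho'\le1/7$. The point $(\sqrt{\rho'},\sqrt{\rho'})$ is thus either in $\Gamma$ or covered by Lemma~\ref{L1}.

For $E_2$, put $v=V/W$. On $E_2$ we have $T/W\le1/(2\nu)$, and hence $\rho<\delta$ and $v<2/15$. Also
\[
Z^2/W\ge1-7v-3/\nu\ge1/16 .
\]
Therefore $v/4\le u^2\le4v(1-v)<0.68^2$. It follows that $\sqrt v/3\le\max(x,y)\le0.69$, and Lemma~\ref{L1} applies.

Under $P_0$, $\rho'$ is Beta$((\nu+1)/2,\nu/2)$ and $v$ is Beta$(\nu/2,\nu/2)$. Both densities at $t$ are $\lesssim\{4t(1-t)\}^{\nu/2-1}$. Consequently
\begin{align*}
|\mathcal B(U)|&\lesssim\int_0^{1/7}\{4t(1-t)\}^{\nu/2-1}
\big\{1+0.3^\lambda\max(t,9x_0^2)^{-\lambda/2}\big\}\,dt\\
&\lesssim(24/49)^{\nu/2}+0.6^\nu .
\end{align*}
This proves (\ref{claim}).

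\emph{Step 3: the correction.} We show that some $\psi\in\Psi$ satisfies
\begin{equation}\label{match}
\E_0(\psi U_k)=\mathcal B(U_k),\qquad 0\le k\le K .
\end{equation}
The vectors $(\E_0\psi U_k)_{k\le K}$ with $\psi\in\Psi$ form a compact convex set. If (\ref{match}) had no solution, separation would give $U$ in the span of $U_0,\ldots,U_K$ with
\[
\sup_\Gamma|U|=1,\qquad\mathcal B(U)>\sup_{\psi\in\Psi}\E_0(\psi U).
\]
By Markov's inequality and convexity, $\Gamma$ contains a disc of radius $cK^{-2}$ on which $U$ has constant sign and $|U|\ge1/2$. The $P_0$ density of $(s,\rho)$ is of order $\nu\rho^{-1/2}\{(1-\rho)^2-s^2\}^{\nu/2-1}$, which is at least $c2^{-\nu/2}$ on $\Gamma$. A tent function on that disc therefore gives $\E_0(\psi U)\ge n^{-C}2^{-\nu/2}$. Since $0.7<2^{-1/2}$, this contradicts (\ref{claim}) for large $n$.

\emph{Step 4: the remaining error.} On $\Gamma\cup E_1\cup E_2$ we have $(1-x^2)(1-y^2)\ge1/3$. For $E_1$ this follows from $\rho\le1/7$ and $V/W\le1/7$, and for the other two sets it follows from the bounds above. Thus $x,y\le(2/3)^{1/2}$ on these sets. Cauchy's formula on $|w|=1.1$ gives $|U_k|\le100^\lambda1.1^{-k}$ there. By (\ref{LR}), (\ref{match}) and $g\le1$, for all $-1<w<1$,
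\[
|\E_w(\phi_0+\psi)-\alpha|
=g(w)\Big|\sum_{k>K}w^k\{\E_0(\psi U_k)-\mathcal B(U_k)\}\Big|
\le C\,100^\lambda1.1^{-K}.
\]
The right side is at most $e^{-cn^2}$ for large $n$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{derand}]
Given $(\hat\Sigma_1,\hat\Sigma_2)$, the law of $R$ is free of the parameters, and $R$ is independent of $T$. Both critical values are scale invariant. Each may therefore be written, without changing its size, as a conditional quantile $q(\hat\Sigma_1/S,\hat\Sigma_2/S,\xi)$. Replace $\xi$ by the fractional part of $N\log S$.

Write $(X,R)$ as a linear image of a standard normal vector of length $(n-1)p$. Given the direction of that vector, $F$ and $\hat\Sigma_i/S$ are fixed, while $\log S$ is a translate of $\log\chi^2_{(n-1)p}$. The density of the latter has bounded variation. So the fractional part of $N\log S$ is conditionally within $O(1/N)$ of the uniform law in total variation, uniformly in $\Sigma_1$ and $\Sigma_2$. Taking $N$ large completes the proof.
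\end{proof}

\end{document}
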